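# Validation-Free Tuning Without Grid Search: The Evaluation Cost of an Oracle Ratio under Monotone Subadditive Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many candidate estimators must be fitted in order to tune $d$ hyperparameters without a validation criterion. The candidates form a grid $[n]^d$, and their unknown bias bounds are nondecreasing in each coordinate. Fitting a candidate reveals a confidence interval. We assume that the radii are positive, nonincreasing and $\kappa$-subadditive. When all $n^d$ intervals are given, the optimal oracle ratio is known to be $2\kappa$.

We show that logarithmic search squares this ratio. For fixed $d\ge4$ and a fixed, sufficiently wide range of radii, every ratio above $(2\kappa)^2$ takes $\Theta(\log n)$ evaluations, while every smaller ratio takes at least polynomially many. For $\kappa=1$ and any $d\ge2$, the cost falls from $\Theta(n^{d-1})$ to $\Theta(\log n)$ at ratio $4$. We also determine the dependence on $d$ for deterministic search, up to constant factors in the ratio and in the exponent. The main tool is a multidimensional substitute for the median, which permits binary search without locating the bias–uncertainty frontier.

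## 1 Introduction

In off-policy evaluation and pointwise nonparametric estimation, no held-out loss identifies good hyperparameters. One typically has a confidence interval for each candidate that ignores its bias, and one knows which direction of each hyperparameter reduces bias. Anonymous (2027) showed that this information suffices when the radii are $\kappa$-subadditive. Their rule, OACIS, has error at most $2\kappa$ times the bound available to an oracle that knows the bias bounds, and this factor is optimal.

However, OACIS takes every interval as input. With $d$ hyperparameters and $n$ values for each, one must first fit $n^d$ estimators. The usual alternatives to grid search rely on a validation score, which is unavailable here. One could instead look for the least biased candidates at each level of uncertainty. These can form a frontier of order $n^{d-1}$ incomparable points, any one of which may be the only accurate candidate at its level.

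We determine what can be guaranteed without exploring this frontier. Throughout, we add the assumption that reducing the bias bound never reduces the radius. Some such assumption is needed to avoid exhaustive search (Remark 4.1). Our main contributions are:

- a deterministic procedure with oracle ratio $(1+\epsilon)4\kappa^2$ that, for fixed $d$ and $\epsilon$, fits $O(\log n)$ candidates per doubling of the radius;
- a polynomial lower bound for every ratio below $4\kappa^2$ when $d\ge4$, or when $d\ge2$ and $\kappa=1$, which also applies to randomized search;
- matching bounds on the dependence on $d$ for deterministic search, up to constants in the ratio and the exponent; and
- a high-probability guarantee when the radii are estimated to a known relative accuracy.

The lower bounds require a sufficiently wide range of radii, specified in each statement. For $\kappa=1$, the third result says that the cost is doubly exponential in $d$ at any fixed ratio above $4$. It becomes subexponential at ratio of order $\log d$, and polynomial only at ratio of order $d$.

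**Paper organization.** Section 2 discusses earlier work, and Section 3 defines the search problem. Section 4 states the minimax results, Section 5 treats estimated radii, and Section 6 gives the algorithm. Section 7 concludes. Full proofs are in Appendices A–D.

## 2 Related Work

**Validation-free estimator selection.** Lepski's method and its black-box versions compare estimators along a chain (Lepskii, 1991; Su et al., 2020; Tucker & Lee, 2021). Goldenshluger & Lepski (2011) handle multidimensional bandwidths through the algebra of kernels. The closest work is Anonymous (2027), from which we take the model, the oracle benchmark and $\kappa$-subadditivity. Its algorithm is linear in the size of the order graph. We know of no earlier guarantee in this model that uses a vanishing fraction of a multidimensional grid.

**Search in ordered structures.** Searching a monotone $d$-dimensional array takes $\Theta(n^{d-1})$ queries for fixed $d\ge2$ (Linial & Saks, 1985). Our procedure follows the general principle of halving algorithms (Littlestone, 1988). Its last step uses the saddlepoint algorithm of Bienstock et al. (1991), in the form given by Dallant et al. (2024). One of our lower bounds hides a cheap set in a subadditive function, in the spirit of the value-query bounds of Badanidiyuru et al. (2012).

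**Covering by boxes.** Bárány & Lehel (1987) proved that a finite set in $\mathbb R^d$ can be covered by boxes spanned by pairs of its points, with the number of boxes depending only on $d$. This yields a short list of candidates if all radii are known. In our problem, learning the radii is as costly as fitting the candidates. We use three further known ideas:

- the iterated Erdős–Szekeres argument of de Bruijn (see Kruskal, 1953);
- the exchangeability bound behind stable committee lotteries (Cheng et al., 2020); and
- lexicographic constructions of scrambling orders (Spencer, 1972).

## 3 Problem setup

Let $\mathcal V=[n]^d$, with $n,d\ge2$, carry the product order $\preceq$. The meet $v\wedge w$ is the coordinatewise minimum. Write $\perp$ and $\top$ for the least and greatest elements, and put ${\downarrow}v=\{w:w\preceq v\}$ and ${\uparrow}v=\{w:w\succeq v\}$. An input assigns an interval $I_v=[m_v-u_v,m_v+u_v]$ to each $v$. Logarithms are natural unless marked, and $c,C$ denote positive universal constants.

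**Assumption I: Ordered bias bounds.** A target $\theta^\star\in\mathbb R$ and a vector $b\ge0$ are *compatible* with the input if

$$|m_v-\theta^\star|\le b_v+u_v\quad\text{for all }v,\qquad w\preceq v\implies b_w\le b_v. \tag{1}$$

The first condition says that $I_v$ contains a surrogate whose bias is at most $b_v$.

**Assumption II: Monotone subadditive radii.** Fix $\kappa,\rho\ge1$. The radii, and the input, are *admissible* if $u>0$ and

$$w\preceq v\implies u_w\ge u_v,\qquad u_{v\wedge w}\le\kappa(u_v+u_w),\qquad u_\perp\le\rho\,u_\top. \tag{2}$$

The middle condition is $\kappa$-subadditivity. Put $p=\log_2(2\kappa)\ge1$. Taking meets along a balanced binary tree gives

$$u_{x^1\wedge\dots\wedge x^K}\le\lambda_K\max_j u_{x^j},\qquad \lambda_K:=(2\kappa)^{\lceil\log_2K\rceil}\le(2K)^p. \tag{3}$$

**Objective: Evaluation complexity.** A search procedure chooses candidates adaptively. *Evaluating* $v$ reveals $m_v$ and $u_v$. The procedure then returns a number $\widehat\theta$.

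**Definition 3.1 (Evaluation complexity).** *A procedure has ratio $\alpha\ge1$ if*

$$|\widehat\theta-\theta^\star|\le\alpha\min_{v\in\mathcal V}(b_v+u_v)$$

*for every admissible input and every compatible $(\theta^\star,b)$. Let $Q(\alpha)=Q(\alpha;n,d,\kappa,\rho)$ be the least worst-case number of evaluations of a deterministic procedure with ratio $\alpha$. Set $Q(\alpha)=\infty$ if there is none.*

The oracle ranges over the whole grid, including candidates that are never evaluated.

## 4 Minimax analysis

Binary search on a chain works because a median has substantial mass on each side. On a grid, a distribution supported on an antichain may have no point that is usable in this way. We therefore test several points together.

**Definition 4.1 (Split).** *Points $x^1,\dots,x^K$ form a $(K,\gamma)$-split of a probability measure $\mu$ on a grid if*

$$\mu({\downarrow}x^j)\ge\gamma\quad\text{for every }j,\qquad \mu\big({\uparrow}(x^1\wedge\dots\wedge x^K)\big)\ge\gamma.$$

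If some $x^j$ has a large radius, then so does everything below it. Otherwise the meet has a moderate radius, and it can replace everything above it. Either outcome disposes of mass at least $\gamma$.

To state how large $\gamma$ can be, define

$$D_k=d\,2^{-k},\qquad \Psi(k)=D_k\min\{\log n,\,2^{D_k}\},\qquad \Phi(k)=\frac{d\log k}{k}+\Psi(k).$$

**Proposition 4.1 (Existence of splits).** *Every probability measure on $[n]^d$ has a $(2,e^{-Cd2^d})$-split. For every integer $16\le k\le d$, it also has a $(35k,e^{-C\Phi(k)})$-split.*

**Proposition 4.2 (From splits to search).** *Suppose that every probability measure on $\mathcal V$ has a $(K,\gamma)$-split, and let $0<\epsilon\le1$. On admissible inputs, Algorithm 6.1 uses at most $CKd\,\gamma^{-1}\epsilon^{-1}\log n\,\log(2\rho)$ evaluations and satisfies*

$$|\widehat\theta-\theta^\star|\le\min_{v\in\mathcal V}\{b_v+2\kappa\lambda_K(1+\epsilon)u_v\}$$

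*for every compatible $(\theta^\star,b)$.*

The proofs are in Appendices A and B. The algorithm needs neither $\kappa$ nor $\rho$, and the bias bound enters with constant one.

### 4.1 The threshold for logarithmic search

**Theorem 4.1 (Above the threshold).** *For $0<\epsilon\le1$,*

$$Q\big((1+\epsilon)4\kappa^2\big)\le e^{Cd2^d}\,\epsilon^{-1}\log n\,\log(2\rho).$$

*Conversely, $Q(\alpha)\ge J\log_2\lfloor(n-1)/J\rfloor$ for every integer $1\le J<n$ with $(2\alpha)^J\le\rho$.*

For fixed $d$, $\kappa$ and $\alpha>4\kappa^2$, the complexity is therefore $\Theta(\log n\,\log\rho)$ as $n\to\infty$, throughout the range $2\alpha\le\rho\le e^{\sqrt n}$.

**Theorem 4.2 (Below the threshold).**

*(i) If $d\ge4$, $\alpha<4\kappa^2$ and $\rho\ge4\kappa^2$, then $Q(\alpha)\ge n^{\lfloor d/2\rfloor-1}/d$.*

*(ii) If $\alpha=2\kappa(1+\epsilon)$ with $0<\epsilon<1$, and $\rho>2\kappa\alpha/(4\kappa-\alpha)$, then*

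$$n^{d-1}/d\le Q(\alpha)\le C\epsilon^{-1}n^{d-1}\log(2\rho).$$

*Proof sketch.* The upper bound in Theorem 4.1 uses two-point splits. One factor $2\kappa$ pays for replacing a candidate by a meet, and the other pays for aggregation. For Theorem 4.2(i), we place an antichain in each half of the coordinates. An unevaluated member of the first can support the target $0$, and an unevaluated member of the second can support the target $8\kappa^2$. A procedure must therefore exhaust one of them. Full proofs are in Appendices B and C. □

**Corollary 4.1 (Phases under subadditivity).** *Let $\kappa=1$. Fix $d\ge2$, $\alpha$, and a value of $\rho$ that is sufficiently large in terms of $\alpha$. As $n\to\infty$,*

$$Q(\alpha)=\begin{cases}\infty,&\alpha<2,\\ \Theta(n^{d-1}),&2<\alpha<4,\\ \Theta(\log n),&\alpha>4.\end{cases}$$

The first case is the lower bound in Theorem 4.2 of Anonymous (2027). Their example has radius $2$ on a set ${\downarrow}v$ and radius $1$ elsewhere, so it is admissible.

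### 4.2 Dependence on the number of hyperparameters

The constant in Theorem 4.1 is doubly exponential in $d$. The next result shows that this is unavoidable, and determines how quickly a larger ratio reduces it.

**Theorem 4.3 (Ratio–evaluation trade-off).** *Let $16\le k\le d$ be an integer. Then*

$$Q\big((280k)^p\big)\le e^{C\Phi(k)}\log n\,\log(2\rho).$$

*If $\rho\ge(k+1)^p$, then*

$$Q\big((k/2)^p\big)\ge\tfrac14\,e^{\Phi(4k)/27}.$$

*Proof sketch.* The meet of $k$ random points lies below a fresh point in all but $O(d/k)$ coordinates. Specifying the exceptional coordinates costs the first term of $\Phi$. Each further batch of $32$ points halves their number, and a two-point split handles the last $D_k$ coordinates at cost $O(\Psi(k))$. The lower bound uses a separate construction for each term. Full proofs are in Appendices A–C. □

**Corollary 4.2 (Regimes in high dimension).** *Let $\kappa=1$ and $\rho=d+1$, and put $F(\alpha)=\sup_{n\ge2}Q(\alpha)/\log n$. The following hold as $d\to\infty$.*

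*(i) For fixed $\alpha>4$, we have $\log\log F(\alpha)=\Theta(d)$.*

*(ii) For $\alpha\le c\log d$, we have $\log F(\alpha)\ge2^{\sqrt d}$.*

*(iii) For $C\log d\le\alpha\le d/2$, we have $\log F(\alpha)=\Theta\big((d/\alpha)\log\alpha\big)$.*

For $\kappa=1$, one can obtain ratio $O(d)$ by running a binary search along each axis through $\top$ and taking the meet of the results at each radius level. Corollary 4.2 shows that this ratio has the best possible order among deterministic procedures whose cost is polynomial in $d$ and logarithmic in $n$.

Randomization leaves the threshold unchanged. In $\Phi$, it can save at most the factor $\log k$.

**Proposition 4.3 (Randomized search).** *Suppose that all radii are disclosed in advance. Allow a randomized procedure that meets its ratio with probability at least $2/3$ for each admissible input and compatible $(\theta^\star,b)$. The lower bounds of Theorem 4.2 still hold after division by $6$. If $16\le k\le d$ and $\rho\ge(k+1)^p$, then ratio $(k/2)^p$ requires at least*

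$$\tfrac16\max\big\{2^{\lfloor d/(2k)\rfloor},\ k^{-1}e^{\Psi(4k)/3}\big\}$$

*evaluations in the worst case.*

### 4.3 The role of the assumptions

*Remark 4.1 (Monotonicity).* Suppose that we drop monotonicity from (2) and let $\rho$ bound $\max u/\min u$. Then every ratio $\alpha<\rho$ requires all $n^d$ evaluations. Indeed, a radius vector equal to $1$ at one candidate and to $\rho$ elsewhere is subadditive. Lemma C.1, applied to the constant vector $\rho$, forces that candidate to be evaluated.

Logarithmic search also depends on the grid structure. On general semilattices the cost is polynomial, with the following exact exponent.

**Proposition 4.4 (General semilattices).** *Fix an integer $k\ge1$, a ratio $2k<\alpha<2k+2$, and a sufficiently large $\rho$. Consider meet-semilattices with at most $N$ elements whose radii are known in advance, positive and $1$-subadditive, with $\max u/\min u\le\rho$. The worst-case evaluation complexity is $\Omega(N^{1/k})$ and $O(N^{1/k}\log N)$.*

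## 5 Statistical analysis

Estimated radii need not be exactly monotone or subadditive. Suppose that evaluating $v$ reveals random values $\widehat m_v$ and $\widehat u_v>0$. Assume that, for some admissible $u$, some nondecreasing $b\ge0$ and a known $\zeta\ge0$,

$$\Pr\{|\widehat m_v-\theta^\star|\le b_v+u_v\ \ \forall v\}\ge1-t,\qquad \Pr\{|\log(\widehat u_v/u_v)|\le\zeta\ \ \forall v\}\ge1-\delta.$$

The candidates may be arbitrarily dependent.

**Proposition 5.1 (Quantile bound).** *Run Algorithm 6.1 on $(\widehat m,e^\zeta\widehat u)$, continuing its levels until they reach $e^{3\zeta}\widehat u_\perp$. With probability at least $1-t-\delta$, the conclusions of Proposition 4.2 hold with $u_v$ replaced by $e^{6\zeta}u_v$ and $\rho$ replaced by $e^{4\zeta}\rho$.*

The proof is in Appendix B.

## 6 Algorithms

The procedure builds a short list $S$ and then aggregates it. The list need not be closed under meets, and evaluating all pairwise meets could square its size. The following lemma avoids this cost.

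**Lemma 6.1 (Aggregation of a list).** *Let $S$ be a nonempty set of evaluated candidates in a finite meet-semilattice with positive $\kappa$-subadditive radii. With at most $|S|-1$ further evaluations, one can compute $\widehat\theta$ such that*

$$|\widehat\theta-\theta^\star|\le\min_{z\in S}(b_z+2\kappa u_z)$$

*for every compatible $(\theta^\star,b)$.*

**Algorithm 6.1 (Split search).** The parameters are $K$, $\gamma$ and $\epsilon$.

1. Evaluate $\top$ and $\perp$, and set $S=\varnothing$.
2. Take the levels $s=(1+\epsilon)^ju_\top$, $j=0,1,\dots$, up to and including the first with $s\ge u_\perp$. For each level, set $X=\mathcal V$ and repeat the following until $X$ is empty.
   - (a) Evaluate a $(K,\gamma)$-split $x^1,\dots,x^K$ of the uniform measure on $X$.
   - (b) If some $u_{x^i}>s$, remove ${\downarrow}x^i$ from $X$.
   - (c) Otherwise evaluate $z=x^1\wedge\dots\wedge x^K$, add $z$ to $S$, and remove ${\uparrow}z$ from $X$.
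3. Aggregate $S$ by Lemma 6.1.

*Remark 6.1 (Running time).* Finding a split requires no evaluations. After $j$ rounds, $X$ is a union of at most $(j+1)^d$ disjoint boxes. The proof of Lemma A.1 locates a two-point split in a grid of marginal quantiles whose size depends only on $d$. For fixed $d$, the computation per level is thus polynomial in $\log n$.

## 7 Conclusion

Under monotone $\kappa$-subadditive radii, a logarithmic number of fitted candidates per radius scale can compete with an oracle over the entire grid. The ratio at which this becomes possible is the square of the full-information ratio, provided that $d\ge4$ or $\kappa=1$.

We have not determined the complexity exactly at the threshold, or the threshold for $d\in\{2,3\}$ when $\kappa>1$. It also remains open whether randomization removes the factor $\log k$ from $\Phi$. Our constants are large and have not been optimized.

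## A Proof of the existence of splits

Let $H(r,K)$ be the least $H$ such that every probability measure on $[n]^r$ has a $(K,e^{-H})$-split. Set $H(0,K)=0$. Points may be repeated, so $H(r,K)$ is nonincreasing in $K$.

**Quantile rounding.** Fix $\mu$ on $[n]^r$ and an integer $N\ge1$. For each coordinate $i$ and each $1\le l\le N$, put

$$q_{i,l}=\min\{y:\mu(w_i\le y)\ge l/N\}.$$

If $v_i\le q_{i,N}$ for all $i$, let $\bar v_i$ be the least $q_{i,l}$ that is at least $v_i$. This defines $\bar v\succeq v$ for all points of the support and their meets. Rounding is nondecreasing in each coordinate, so it commutes with meets. Moreover,

$$\mu\{w:v_i\le w_i<\bar v_i\}\le1/N. \tag{4}$$

Indeed, if $l$ is least with $q_{i,l}\ge v_i$, then $\mu(w_i<q_{i,l})\le l/N$ and $\mu(w_i<v_i)\ge(l-1)/N$.

**Lemma A.1 (Two-point splits).** *For $r\ge1$, we have $H(r,2)\le Cr\min\{\log n,2^r\}$.*

*Proof.* Taking both points equal to a largest atom gives $H(r,2)\le r\log n$.

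For the other bound, recall the Erdős–Szekeres theorem: any sequence of $h^2+1$ reals has a weakly monotone subsequence of length $h+1$. Apply it to each coordinate in turn. Any sequence of $L=2^{2^r}+1$ points then has a three-term subsequence that is monotone in every coordinate. The middle term lies above the meet of the other two. A union bound over triples in an independent sample of size $L$ shows that independent $a,a',w\sim\mu$ satisfy

$$\Pr\{a\wedge a'\preceq w\}\ge\pi:=L^{-3}.$$

Round with $N=4r/\pi$. By (4),

$$\Pr\{\bar a\wedge\bar a'\preceq w\}\ge\pi-r/N=3\pi/4.$$

Put $\gamma=\pi/(8N^r)$. There are at most $N^r$ rounded points, and $\bar a=x$ implies $a\in{\downarrow}x$. Hence $\Pr\{\mu({\downarrow}\bar a)<\gamma\}\le\pi/8$, and the same holds for $a'$.

With probability at least $\pi/2$, therefore, both down-sets have mass at least $\gamma$ and $\bar a\wedge\bar a'\preceq w$. By averaging, some fixed pair $(\bar a,\bar a')$ is a $(2,\gamma)$-split. Finally, $\log(1/\gamma)\le Cr2^r$. □

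**Lemma A.2 (Dimension reduction).** *For integers $r,K\ge1$ and $k\ge16$,*

$$H(r,K+2k)\le H(\lfloor8r/k\rfloor,K)+9\lceil r/k\rceil\log k.$$

*Proof.* Fix $\mu$ and round with $N=k$. Put $\ell=\lceil r/k\rceil$ and $r'=\lfloor8r/k\rfloor$.

Call a point a *piece* if it takes quantile values on a set of at most $\ell$ coordinates and equals $n$ elsewhere. The number of pieces is at most

$$k^\ell\sum_{j\le\ell}\binom rj\le k^\ell(er/\ell)^\ell\le k^{3\ell}.$$

Call a piece $x$ *light* if $\mu({\downarrow}x)<\gamma_0:=1/(4k^{3\ell+1})$. Note that $\gamma_0\ge k^{-9\ell}$.

Draw $v^1,\dots,v^k,w$ independently from $\mu$, and set $z=\bar v^1\wedge\dots\wedge\bar v^k$. The probability that some $v^j$ lies below a light piece is at most $1/4$. Exchangeability and (4) give

$$\Pr\{w_i<z_i\}\le\Pr\{w_i<\min_jv_i^j\}+\frac1k\le\frac1{k+1}+\frac1k\le\frac2k.$$

By Markov's inequality, more than $r'$ coordinates satisfy $w_i<z_i$ with probability at most $1/4$. We can thus fix $v^1,\dots,v^k$, none below a light piece, such that

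$$\mu\{w:\ w_i<z_i\text{ for at most }r'\text{ coordinates}\}\ge1/2. \tag{5}$$

Assign each coordinate $i$ to an index $j$ with $z_i=\bar v_i^j$. Divide the coordinates assigned to each index into as few groups of size at most $\ell$ as possible. There are at most $r/\ell+k\le2k$ groups in total. For each group, take the piece equal to $z$ on that group and to $n$ elsewhere. It lies above the corresponding $v^j$, so it is not light. The meet of these pieces is $z$.

We have $\binom r{r'}\le(ek/8)^{8r/k}\le k^{8\ell}$. By (5), some set $T$ of $r'$ coordinates therefore satisfies

$$\mu(E)\ge\tfrac12k^{-8\ell}\ge k^{-9\ell},\qquad E:=\{w:w_i\ge z_i\text{ for all }i\notin T\}.$$

Take a $(K,e^{-H(r',K)})$-split of the conditional law of $(w_i)_{i\in T}$ given $E$. Extend its points by $n$ outside $T$. The down-set of each extended point has $\mu$-mass at least $\mu(E)e^{-H(r',K)}$.

Now combine the extended points with the pieces. Their meet lies below every $w\in E$ whose restriction to $T$ lies above the meet of the conditional split. These $w$ also have mass at least $\mu(E)e^{-H(r',K)}$. The combined points form the required split. □

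*Proof of Proposition 4.1.* The first claim is Lemma A.1. For the second, set $r_0=\lfloor8d/k\rfloor$ and $r_{j+1}=\lfloor r_j/2\rfloor$. Lemma A.2 with parameter $16$ gives

$$H(r,K+32)\le H(\lfloor r/2\rfloor,K)+25r,$$

which also holds for $r=0$. Apply Lemma A.2 once with parameter $k$, and then apply this inequality $k$ times:

$$H(d,34k+2)\le9\lceil d/k\rceil\log k+25\sum_{j<k}r_j+H(r_k,2).$$

We have $\sum_jr_j\le16d/k$ and $r_k\le D_k$. By Lemma A.1, the right-hand side is at most $C\Phi(k)$. □

## B Proofs of the upper bounds

*Proof of Lemma 6.1.* Define a matrix indexed by $S\times S$ by

$$M_{vw}=m_{v\wedge w}+u_{v\wedge w}\frac{u_v-u_w}{u_v+u_w}.$$

Its diagonal is known, and each other entry costs at most one evaluation. By (1) and subadditivity,

$$M_{vw}-\theta^\star\le b_{v\wedge w}+\frac{2u_vu_{v\wedge w}}{u_v+u_w}\le b_v+2\kappa u_v.$$

In the same way, $\theta^\star-M_{vw}\le b_w+2\kappa u_w$.

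We use the following result (Bienstock et al., 1991; Dallant et al., 2024, Theorem 8 and its proof). For any real $N\times N$ matrix, reading the diagonal and at most $N-1$ further entries suffices to find a number $y$ such that every row has an entry at least $y$ and every column has an entry at most $y$.

Take $\widehat\theta=y$. Row $z$ gives $y-\theta^\star\le b_z+2\kappa u_z$, and column $z$ gives the same bound on $\theta^\star-y$. □

*Proof of Proposition 4.2.* Each round removes at least a fraction $\gamma$ of $X$. A level therefore takes at most $1+\gamma^{-1}d\log n$ rounds. There are at most $C\epsilon^{-1}\log(2\rho)$ levels. Each round accounts for at most $K+2$ evaluations, including one in the aggregation step. This proves the count.

Fix $v$, and let $s$ be the least level with $s\ge u_v$. Then $s\le(1+\epsilon)u_v$. At this level, step (b) cannot remove $v$, because $v\preceq x^i$ implies $u_{x^i}\le u_v\le s$. Hence step (c) removes it. By (3), some $z\in S$ satisfies $z\preceq v$ and $u_z\le\lambda_Ks$. Since $b_z\le b_v$, Lemma 6.1 gives the error bound. □

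*Proof of the upper bounds in Theorems 4.1 and 4.3.* Combine Propositions 4.1 and 4.2. For Theorem 4.1, take $K=2$, so that $\lambda_K=2\kappa$.

For Theorem 4.3, take $K=35k$ and $\epsilon=1$. The ratio is at most $4\kappa(70k)^p\le(280k)^p$. The factor $Kd\le35d^2$ is absorbed into $e^{C\Phi(k)}$, because $\log d\le(d/k)\log k$ for $16\le k\le d$. □

*Proof of the upper bound in Theorem 4.2(ii).* Use the levels of Algorithm 6.1. For each level $s$ and each value of the last $d-2$ coordinates, walk through the remaining square, starting at $(1,n)$. Decrease the second coordinate if the current radius is at most $s$, and increase the first coordinate otherwise. The walk leaves the square within $2n$ evaluations.

Let $(i,j)$ be a minimal point of $\{u\le s\}$ in this square. Until the walk reaches $(i,j)$, it cannot leave the region $\{(x,y):x\le i,\ y\ge j\}$. Indeed, it moves down when $x=i$, and it moves right when $y=j$ and $x<i$. Thus every minimal point is visited.

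Every $v$ now lies above an evaluated $z$ with $u_z\le(1+\epsilon)u_v$. Apply Lemma 6.1 to all evaluated points. □

*Proof of Proposition 5.1.* Work on the intersection of the two events. Put $g=e^{2\zeta}$ and $\tilde u=e^\zeta\widehat u$, so that $u\le\tilde u\le gu$. Then $\tilde u$ is $g\kappa$-subadditive, and (1) holds for $(\widehat m,\tilde u)$. The levels start at $\tilde u_\top$ and must reach $g\tilde u_\perp\le g^2\rho\,\tilde u_\top$, which gives the count.

Fix $v$ and take the least level $s\ge gu_v$. It exists and satisfies $s\le(1+\epsilon)gu_v$. If $v\preceq x$, then $\tilde u_x\le gu_v\le s$, so step (b) cannot remove $v$. Step (c) therefore produces $z\preceq v$ from points with $u_{x^i}\le\tilde u_{x^i}\le s$. Hence $\tilde u_z\le g\lambda_Ks$. Lemma 6.1 bounds the error by $b_v+2\kappa\lambda_K(1+\epsilon)g^3u_v$. □

## C Proofs of the lower bounds

### C.1 Auxiliary facts

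If $f>0$ is $1$-subadditive, then $f^p$ is $\kappa$-subadditive, since $(x+y)^p\le2^{p-1}(x^p+y^p)$.

Next, a procedure with ratio $\alpha$ satisfies

$$\theta\in I_w\ \text{ for all }w\preceq v\quad\implies\quad|\widehat\theta-\theta|\le\alpha u_v. \tag{6}$$

To see this, take $b=0$ on ${\downarrow}v$ and let $b$ be a large constant elsewhere. Then $(\theta,b)$ is compatible.

**Lemma C.1 (Witnesses).** *Suppose that a deterministic procedure with ratio $\alpha$ evaluates the set $S$ on an admissible input with zero midpoints and radii $u^0$. Let $u$ be admissible and agree with $u^0$ on $S$. Then every $v$ has some $z\in S$ with $z\preceq v$ and $u_z\le\alpha u_v$.*

*Proof.* Otherwise, choose $\Delta>\alpha u_v$ such that $u_z\ge\Delta$ on $S\cap{\downarrow}v$. For $\theta\in\{-\Delta,\Delta\}$, consider the input with radii $u$, midpoints $0$ on $S$, and midpoints $\theta$ elsewhere. The procedure returns the same number on both inputs. In each, all intervals indexed by ${\downarrow}v$ contain $\theta$. By (6), the output is within $\alpha u_v$ of both $-\Delta$ and $\Delta$, which is impossible. □

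### C.2 The lower bound in Theorem 4.1

Take $J$ consecutive disjoint blocks of size $\lfloor(n-1)/J\rfloor$ in $\{2,\dots,n\}$. Choose $\tau_j$ in block $j$. Use zero midpoints and the admissible radii

$$u_v=(2\alpha)^{|\{j:\ v_1<\tau_j\}|}.$$

As $\tau$ varies, each candidate has at most two possible radii. There are therefore at most $2^{Q(\alpha)}$ transcripts.

Apply Lemma C.1 to $v=(\tau_j,n,\dots,n)$. Its witness must have first coordinate $\tau_j$. Thus $\tau_j$ is the smallest first coordinate among evaluated candidates of radius $(2\alpha)^{J-j}$. The transcript determines $\tau$, so $2^{Q(\alpha)}\ge\lfloor(n-1)/J\rfloor^J$. □

### C.3 The lower bounds in Theorem 4.2

For $r\ge2$, let $A_r=\{v\in[n]^r:\sum_iv_i=h\}$ be a largest level set of the coordinate sum. Then $|A_r|\ge n^{r-1}/r$ and $\top\notin A_r$. Define

$$f_r(v)=\begin{cases}0,&v=\top,\\ 1,&v\ne\top\text{ and }\sum_iv_i\ge h,\\ 2,&\text{otherwise.}\end{cases}$$

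This function is nonincreasing and $1$-subadditive. It equals $2$ strictly below any member of $A_r$.

*Part (i).* Put $r=\lfloor d/2\rfloor$ and $r'=d-r$, and write candidates as $(v,v')\in[n]^r\times[n]^{r'}$. The radii

$$u_{(v,v')}=\max\{1,f_r(v)+f_{r'}(v')\}^p$$

are admissible, with values in $[1,4\kappa^2]$. Set $\Delta=8\kappa^2$. Use the interval $[\Delta-2u_{(v,v')},\Delta]$ when $f_{r'}(v')=2$, and $[0,2u_{(v,v')}]$ otherwise.

Every interval with $f_{r'}(v')=2$ contains $\Delta$. Every interval with $f_r(v)=2$ contains $0$, because the interval is $[0,\Delta]$ when both values equal $2$.

Suppose that fewer than $\min\{|A_r|,|A_{r'}|\}$ candidates are evaluated. Some $a\in A_r$ is then not the first block of any evaluated candidate. Translate all intervals with first block $a$ so that they contain $0$. The output is unchanged, and (6) at $(a,\top)$ gives $|\widehat\theta|\le\alpha$.

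The corresponding modification of the original input in the second block gives $|\widehat\theta-\Delta|\le\alpha$. Hence $\alpha\ge4\kappa^2$, a contradiction.

*Part (ii).* Put $\tau=2\kappa/\rho$. The hypotheses give $\tau<1$ and $\alpha(1+\tau)<4\kappa$. Set $u_\top=\tau$ and $u_v=f_d(v)^p$ otherwise. These radii are admissible. Take $I_v=[0,2u_v]$. Then (6) at $\top$ gives $|\widehat\theta|\le\alpha\tau$.

If some $a\in A_d$ is not evaluated, translate $I_a$ so that it contains $4\kappa$. Every interval strictly below $a$ equals $[0,4\kappa]$, so (6) gives $|\widehat\theta-4\kappa|\le\alpha$. This contradicts $\alpha(1+\tau)<4\kappa$. Hence all of $A_d$ is evaluated. □

### C.4 The lower bound in Theorem 4.3

In this subsection, $16\le k\le d$, $\rho\ge(k+1)^p$, $\alpha=(k/2)^p$ and $Q=Q(\alpha)$.

**Lemma C.2 (Candidates that cannot replace each other).** *If $D:=D_{4k}\ge1$, there is a set $A\subseteq[n]^d$ with $\log|A|\ge\Psi(4k)/3$ in which no member lies above the meet of $k$ or fewer other members. Consequently, $Q\ge|A|/k$.*

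*Proof.* Put $M=\lceil2^D\rceil\le2^{2D}$ and $L=\min\{\lfloor\log_2n\rfloor,M\}$. Draw independent fair bits $B_i(l,s)$ for $i\le d$, $l\le L$ and $s\le M$.

A *pattern* is a list of $k$ triples $(l_j,s_j,s'_j)\in[L]\times[M]^2$ such that the sets $\{(l_j,s_j)\}_j$ and $\{(l_j,s'_j)\}_j$ are disjoint. Coordinate $i$ *realizes* it if

$$B_i(l_j,s_j)=0\quad\text{and}\quad B_i(l_j,s'_j)=1\qquad\text{for all }j.$$

This has probability at least $4^{-k}$. There are at most $M^{3k}$ patterns, and

$$M^{3k}e^{-d4^{-k}}\le2^{6kD}e^{-4^kD}<1.$$

We can therefore fix the bits so that every pattern is realized by some coordinate.

For a word $\omega\in[M]^L$, define $a(\omega)\in[n]^d$ by

$$a(\omega)_i=1+\sum_{l=1}^L2^{L-l}B_i(l,\omega_l).$$

Let $\omega^1,\dots,\omega^k$ differ from $\omega$, with repetitions allowed. Let $l_j$ be the first position at which $\omega^j$ differs from $\omega$. The triples $(l_j,\omega_{l_j},\omega^j_{l_j})$ form a pattern. A coordinate $i$ that realizes it satisfies $a(\omega)_i<a(\omega^j)_i$ for every $j$.

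The points $a(\omega)$ are thus distinct, and their set $A$ has the stated property. Its size satisfies $\log|A|=L\log M\ge\frac13D\min\{\log n,2^D\}$.

Let $f(z)$ be the least size of a nonempty subset of $A$ whose meet lies below $z$. Set $f(z)=k+1$ if no such subset has size at most $k$. Then $f$ is nonincreasing and $1$-subadditive, so $u=f^p$ is admissible. By Lemma C.1, each $a\in A$ lies above an evaluated $z$ with $f(z)\le k$. Each such $z$ lies below at most $k$ members of $A$. Hence $Q\ge|A|/k$. □

**Lemma C.3 (A hidden precise candidate).** *We have $Q\ge\frac14k^{d/(4k)}$.*

*Proof.* Suppose not. Put $T(v)=\{i:v_i<n\}$, so that $T(v\wedge w)=T(v)\cup T(w)$. Set

$$\beta=\frac d{2k},\qquad f_0(T)=\min\{k+1,\ 1+|T|/\beta\}.$$

Run the procedure with zero midpoints and the admissible radii $u^0_v=f_0(T(v))^p$. Let $\mathcal T$ consist of the sets $T(z)$ of the evaluated candidates.

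Form $R\subseteq[d]$ by including each coordinate independently with probability $q=k^{-1/2}$. Consider two properties:

- (P1) No $T\in\mathcal T$ with $|T|<d/2$ contains $R$.
- (P2) For all $j\ge0$ and $T,T_1,\dots,T_j\in\mathcal T$, if $T\setminus\bigcup_iT_i\subseteq R$, then $|T\setminus\bigcup_iT_i|\le(j+1)\beta$.

Since $\log k\le2\sqrt k$, (P1) fails with probability at most $Qe^{-qd/2}\le1/4$. Since $Qq^\beta\le1/4$, (P2) fails with probability at most $\sum_{j\ge0}(Qq^\beta)^{j+1}\le1/3$. Fix $R$ with both properties.

Give each member of $\mathcal T$ the price $f_0$, and offer $R$ at price $2$. Let $f(T)$ be the smaller of $k+1$ and the least total price of a nonempty collection covering $T$. This function takes values in $[1,k+1]$. It is nondecreasing under inclusion and subadditive under unions. Hence $u_v=f(T(v))^p$ is admissible.

We claim that $f=f_0$ on $\mathcal T$. Clearly $f\le f_0$ there. A cover of $T\in\mathcal T$ with price below $f_0(T)$ must use $R$, because $f_0$ is monotone and subadditive. Its other members $T_1,\dots,T_j$ each cost less than $k+1$. Thus

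$$2+j+\sum_i|T_i|/\beta<1+|T|/\beta.$$

This gives $|T\setminus\bigcup_iT_i|>(j+1)\beta$, contrary to (P2). The claim follows, so $u$ agrees with $u^0$ on the evaluated candidates.

Choose $v$ with $T(v)=R$. Then $u_v\le2^p$. By (P1), every evaluated $z\preceq v$ has $|T(z)|\ge d/2$, and so $u_z=(k+1)^p>\alpha u_v$. This contradicts Lemma C.1. □

*Proof of the lower bound in Theorem 4.3.* Put $\phi=(d/k)\log k\ge\log k$ and $\psi=\Psi(4k)$. The two lemmas give

$$\log(4Q)\ge\phi/4,\qquad \log(4Q)\ge\psi/3-\phi.$$

When $D_{4k}<1$, the second inequality follows from the first, because $\psi\le2$. Average the inequalities with weights $8/9$ and $1/9$:

$$\log(4Q)\ge\phi/9+\psi/27\ge\Phi(4k)/27.\qquad\square$$

### C.5 Proof of Proposition 4.3

Suppose that a base input has two random modifications that change only midpoints. Suppose also that, through (6), they force the output into two fixed disjoint ranges, and that each changes any given candidate with probability at most $\gamma$.

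A run with at most $Q$ evaluations on the base input meets a changed candidate with probability at most $Q\gamma$. Its output therefore lies in each range with probability at least $2/3-Q\gamma$. Hence $Q\ge1/(6\gamma)$.

In Appendix C.3, choose the modified antichain members uniformly at random. This gives $\gamma=1/\min\{|A_r|,|A_{r'}|\}$ in part (i). In part (ii) it gives $\gamma=1/|A_d|$, where one of the two modifications changes nothing.

For the remaining bounds, start from zero midpoints and put $\Delta=(k+1)^p$. Choose a random $v$ with $u_v\le2^p$. Move the midpoints of all $z\preceq v$ with $u_z<\Delta$ to $\Delta$ in one modification, and to $-\Delta$ in the other. The forced ranges are disjoint because $\alpha u_v\le k^p<\Delta$.

- With the radii of Lemma C.2, take $v$ uniform on $A$. Then $\gamma\le k/|A|$.
- With the radii $u^0$ of Lemma C.3, take $T(v)$ uniform among sets of size $\lfloor\beta\rfloor$. Since $u^0_z<\Delta$ implies $|T(z)|<d/2$, we obtain $\gamma\le2^{-\lfloor\beta\rfloor}$.

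If $D_{4k}<1$, the second construction alone gives the stated maximum. □

## D Proofs of Corollary 4.2 and Proposition 4.4

*Proof of Corollary 4.2.* The function $Q$ is nonincreasing in $\alpha$. Taking $n=\lceil\exp(2^{D_{4k}})\rceil$ in Theorem 4.3 gives

$$\log F(k/2)\ge D_{4k}2^{D_{4k}}/27-O(1+D_{4k}).$$

For (i), use $k=\max\{16,\lceil2\alpha\rceil\}$ together with the upper bound of Theorem 4.1. For (ii), use $k=\lfloor\frac18\log_2d\rfloor$, so that $D_{4k}\ge\sqrt d$.

For (iii), apply the lower bound of Theorem 4.3 with $n=2$ and $k=\lceil2\alpha\rceil$. Apply its upper bound with $k=\lfloor\alpha/280\rfloor\ge\log_2d$, for which $\Psi(k)\le2$. The remaining additive terms are absorbed because $(d/\alpha)\log\alpha\ge\log d$. □

*Proof of Proposition 4.4.* For the upper bound, use geometric levels with ratio $\alpha/(2k)$, starting at $\min u$. At level $s$, begin with $X=\{v:u_v\le s\}$.

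Some $z$ is the meet of at least $|X|^k/N$ ordered $k$-tuples from $X$. All entries of these tuples lie above $z$. Hence

$$|X\cap{\uparrow}z|\ge N^{-1/k}|X|,\qquad u_z\le ks.$$

Evaluate $z$, remove ${\uparrow}z$ from $X$, and repeat. Each level takes at most $1+N^{1/k}\log N$ rounds. Every $v$ then lies above an evaluated $z$ with $u_z\le\alpha u_v/2$, and Lemma 6.1 gives ratio $\alpha$.

For the lower bound, order the subsets of $[M]$ of size at most $k$ by reverse inclusion, and adjoin a least element $\perp$. This meet-semilattice has at most $(M+1)^k+1$ elements. Set

$$u_\varnothing=\tau:=\frac{k+1}{\rho},\qquad u_T=|T|\ \text{ for }T\ne\varnothing,\qquad u_\perp=k+1.$$

These radii are $1$-subadditive. Take $\rho$ large enough that $\tau\le1$ and $\alpha(1+\tau)<2k+2$. Use the intervals $[0,2u_v]$. The proof of (6) applies to any poset, and it gives $|\widehat\theta|\le\alpha\tau$.

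If fewer than $M/k$ candidates are evaluated, some $i\in[M]$ belongs to no evaluated set. Translate the intervals of all sets containing $i$ so that they contain $2k+2$. The interval $I_\perp$ already contains this number. Then (6) at $\{i\}$ gives $|\widehat\theta-(2k+2)|\le\alpha$, a contradiction. Taking $M$ of order $N^{1/k}$ completes the proof. □
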